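# Constant-Factor Sketches of Earth-Mover Distance Need Size $t^{1-o(1)}$ on Some Graphs with $t$ Independent Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

McGregor and Stubbs showed that Earth-Mover distance on a graph with $t$ independent cycles can be $(1+\epsilon)$-approximated from a linear sketch of size $\tilde O(t/\epsilon^2)$. We prove that in the worst case the size cannot be reduced to $t^{1-\delta}$ for any fixed $\delta>0$, however large a constant approximation factor is allowed. The hard graph is the hypercube. For fixed $\delta$ and large $d$, every one-pass algorithm that handles insertions and deletions and approximates Earth-Mover distance on $\{0,1\}^d$ within a factor $c_\delta\sqrt{\log d/\log\log d}$ uses $2^{(1-\delta)d}$ bits. Keeping a counter for every node is therefore nearly optimal. In particular, the trade-off known for the planar grid, a constant factor from sketches of size $n^{\epsilon}$, does not extend to general graph metrics.

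## 1 Introduction

Let $G$ be a connected graph on $n$ nodes, and let $A$ and $B$ be multi-sets of $k$ nodes each. Their *Earth-Mover Distance* is

$$\mathrm{EMD}(A,B)=\min_{\phi}\sum_{a\in A}\mathrm{dist}_G(a,\phi(a)),$$

where the minimum is over bijections $\phi:A\to B$. The graph is fixed and known. The task is to estimate $\mathrm{EMD}(A,B)$ from a short random linear sketch of $A$ and $B$ or, more generally, in one pass over a stream that inserts and deletes points.

Three upper bounds frame the problem. Random tree embeddings give an $O(\log n)$-approximation on every graph from sketches of polylogarithmic size [5, 7]. McGregor and Stubbs [14] give a $(1+\epsilon)$-approximation from sketches of size $O(\epsilon^{-2}\,t\,\mathrm{polylog}\,nk)$, where $t=|E(G)|-n+1$ is the number of independent cycles. On the planar grid, Andoni, Do Ba, Indyk and Woodruff [1] obtain an $O(1/\epsilon)$-approximation from sketches of size about $n^\epsilon$. The grid has $t=\Theta(n)$, so there a constant factor in accuracy buys an arbitrarily small exponent in size. It is natural to ask whether the same is true on every graph.

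Earlier lower bounds are far from deciding this. Andoni, Indyk and Krauthgamer [2] showed that a $D$-approximation on the hypercube $\{0,1\}^d$ needs $\Omega(d/D)$ bits, even with two-way communication. Andoni, Krauthgamer and Razenshteyn [3] ruled out constant size together with constant approximation on the grid. See [15] for a recent account. For the diameter problem in general metrics, Khanna et al. [11] proved a dynamic-stream bound of $n^{\Omega(1/D)}$. A bound of that shape for EMD would still be consistent with a trade-off. To exclude one, the bound must be polynomial in the size of the whole metric space, with an exponent that does not decay with $D$.

### 1.1 Our Techniques and Results

We prove such a bound, with exponent arbitrarily close to 1. Fix $\delta\in(0,1)$, and let $d$ and $t$ be sufficiently large. The constant $c>0$ depends only on $\delta$.

1. *Dynamic Streams:* On the hypercube with $n=2^d$ nodes, a one-pass $D$-approximation with $D\le c\sqrt{\log d/\log\log d}$ requires $n^{1-\delta}$ bits. The algorithm need not be linear, and the hard streams have $O_\delta(n^2)$ insertions and deletions. See Section 6.1.

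2. *Real Sketches:* For the same graph and the same $D$, a linear sketch that is correct for nonnegative real weights requires $n^{1-\delta}$ measurements, even with unlimited precision. See Section 6.2.

3. *Graphs with $t$ Cycles:* There is an unweighted graph of maximum degree three, with at most $t$ independent cycles and $O(t\log t)$ nodes, on which both bounds are $t^{1-\delta}$ for $D\le c\sqrt{\log\log t/\log\log\log t}$. So the worst-case dependence on $t$ in [14] is optimal up to $t^{o(1)}$ for every constant approximation factor. See Section 6.3.

**Technical Approach.** We start with two small bipartite graphs that have the same neighborhoods up to a large radius. In the first, nearly all nodes can be matched along edges. In the second, each component lies almost entirely on one side of the bipartition. We plant many random copies of a covering graph of one of them in the cube, sending the two sides to $A$ and $B$. Edges become short random steps, so the two choices give very different Earth-Mover distances.

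A small sketch is sensitive to few locations of the cube. It can therefore probe a planted copy in only $O(1/\delta)$ independent places, and around these places the two graphs look the same. We turn this picture into an exact expansion of the law of a planted copy. The low-order terms for the two graphs cancel up to a negligible error, and a little noise suppresses the remaining terms.

Several ingredients come from earlier work. The two graphs are a version of the degree-padding construction of Kapralov, Mitrović, Norouzi-Fard and Tardos [10], which is related to that of Kuhn, Moscibroda and Wattenhofer [13]. Quotients of the cube by a code were used for EMD by Khot and Naor [12]. Our covering graph is the $\mathbb Z_2$-homology cover used for embeddings in [4]. Masking a stream by random blocks follows an idea of Hosseini, Lovett and Yaroslavtsev [9]. The new part is the passage from equal neighborhoods to an almost-linear space bound, in Sections 4 and 5.

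## 2 Preliminaries

**Notation.** Logarithms are binary and $[i]=\{1,\dots,i\}$. We identify sets with their indicator vectors over $\mathbb F_2$, and multi-sets with their multiplicity vectors. For an edge set $z$, let $\partial z$ be the set of nodes of odd degree in $z$. We use the standard fact that $\mathrm{EMD}(A,B)$ is a norm of $A-B$, which also defines it for real weights of equal total.

Products of finite signed measures on an abelian group are convolutions. The point mass at $g$ is $\langle g\rangle$, and $1=\langle0\rangle$. The total variation norm $\|\mu\|$ is the total mass of $|\mu|$. It satisfies $\|\mu\nu\|\le\|\mu\|\|\nu\|$.

**Streams.** An update inserts or deletes one point of $A$ or $B$. Multiplicities never become negative, and $|A|=|B|$ at the end. An algorithm keeps $s$ bits between updates and has free access to the graph and to a random string. It is a *$D$-approximation* if, on every stream, its output lies in $[\mathrm{EMD},D\cdot\mathrm{EMD}]$ with probability at least $2/3$.

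**Parameters.** Let $n=2^d$ and $1\le D\le c\sqrt{\log d/\log\log d}$. Put $\alpha=\delta/15$, and let $\theta\in(0,1/2)$ have binary entropy $\alpha$. A Hamming ball of radius $\theta d$ then has at most $n^\alpha$ points. Set

$$q=\lceil 2/\alpha\rceil,\quad \rho=\frac{\theta}{200D},\quad \ell=\Big\lceil\frac{2q}{\rho\theta}\Big\rceil,\quad r=3^q q\ell,\quad K=\lceil r/\rho\rceil,\quad \eta=n^{-4\alpha}.$$

Implied constants may depend on $\delta$. Thus $r=O(D)$ and $K=O(D^2)$.

**A Quotient of the Cube.** Choose a subspace $C\subseteq\mathbb F_2^d$ such that $C^\perp$ is maximal among subspaces whose nonzero vectors all have weight greater than $\theta d$. By maximality, the balls of radius $\theta d$ around $C^\perp$ cover the cube. Hence $X=\mathbb F_2^d/C$ satisfies

$$|X|=|C^\perp|\ge n^{1-\alpha}.$$

The characters of $X$ are $x\mapsto(-1)^{\chi\cdot x}$ for $\chi\in C^\perp$. A *step* is a random vector $\xi\in\mathbb F_2^d$ whose bits are independently 1 with probability $\rho$. For nonzero $\chi\in C^\perp$,

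$$0\le\mathbb E(-1)^{\chi\cdot\xi}\le(1-2\rho)^{\theta d}\le n^{-4q/\ell}.\tag{1}$$

Let $I=X\times\{+,-\}$. We turn a vector $a\in\mathbb R^I$ into an input $(A(a),B(a))$ by a linear map. The unit vector $e_{x,+}$ adds the coset $x$ to $A$ and the coset $C$ to $B$. The unit vector $e_{x,-}$ adds $C$ to $A$ and $x$ to $B$. Then

$$\mathrm{cost}(a)=\frac{\mathrm{EMD}(A(a),B(a))}{d\,|C|}$$

is a seminorm, and $\mathrm{cost}(a)\le\|a\|_1$. If $a$ has equal totals on the two signs, the auxiliary copies of $C$ cancel.

## 3 Two Graphs That Look Alike

A *signed graph* is a bipartite graph with sides labeled $+$ and $-$. For a tuple of nodes $\bar v$, let $N_R(\bar v)$ be the subgraph traced by the walks of length at most $R$ that start in $\bar v$. Isomorphisms between such neighborhoods must preserve the signs and the entries of the tuple.

**Lemma 1.** *There are signed graphs $\Gamma_0,\Gamma_1$ on a common signed node set $V$, and a set of* main *nodes in $V$, with the following properties.*

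1. *The graphs have equally many edges, size $K^{O(r^2)}$, and girth greater than $2r$.*
2. *For every $v\in V$, the neighborhoods $N_r(v)$ in $\Gamma_0$ and $\Gamma_1$ are isomorphic.*
3. *At most $\rho|V|$ nodes are not main.*
4. *In $\Gamma_0$ the main nodes have a perfect matching. In $\Gamma_1$ no path joins two main nodes of opposite signs.*

*Proof.* The *0-view* of a node is its sign. Its *$(j+1)$-view* is its sign together with the multi-set of $j$-views of its neighbors. For $j=1,\dots,r$ we build two graphs of maximum degree $K^j$ in which every node has the same $j$-view.

For $j=1$, the first graph consists of $K^2$ disjoint edges and a complete bipartite graph with $K$ nodes on each side. The second consists of $2K$ stars with $K$ leaves each, half of them with a positive center. Identify the node sets so that signs and degrees agree. The nodes of degree one are main.

To pass from $j$ to $j+1$, we *pad* both graphs. Take $K^{j+1}$ disjoint copies of the graph. For each original node $v$, add $K^j-\deg(v)$ new nodes of the opposite sign, and join each of them to all copies of $v$. The main nodes are the copies of main nodes. Every copy now has degree $K^j$, and every new node has degree $K^{j+1}$.

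We claim that the $(i+1)$-view of a copy of $v$ is a function of the old $i$-view of $v$, and that this function is the same for both graphs. For $i=0$ this holds because all copies have the same degree. For $i\ge1$, a copy of $v$ has two kinds of neighbors.

- It is adjacent to one copy of each old neighbor $w$. By induction, the $i$-view of that copy is determined by the old $(i-1)$-view of $w$.
- It is adjacent to $K^j-\deg(v)$ new nodes. Their $i$-views are determined by the $(i-1)$-view of a copy of $v$, and hence, by induction, by the old $i$-view of $v$.

This proves the claim. Corresponding nodes have equal degrees, so they receive equally many new nodes. After these are identified, all $(j+1)$-views agree.

Padding preserves property 4. Initially the ratio of all nodes to main nodes is $1+1/K$, and each padding multiplies it by at most $1+1/K$. So the final fraction of main nodes is at least $1-r/K\ge1-\rho$. The final size is $K^{O(r^2)}$.

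It remains to raise the girth. Erdős and Sachs [6] showed that for $\Delta\ge2$ and $g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ on $\Delta^{O(g)}$ nodes. Taking a bipartite double cover, we get a $K^r$-regular bipartite graph $J$ of girth greater than $2r$ and size $K^{O(r^2)}$. Properly color the edges of $J$ and of our two graphs with $K^r$ colors. Replace each of the two graphs by the graph on pairs $(v,w)$, with $w\in V(J)$, in which $(v,w)$ and $(v',w')$ are adjacent when $vv'$ and $ww'$ are edges of the same color. A pair inherits its sign, and whether it is main, from $v$.

The first projection is a covering map, so views and properties 3 and 4 are preserved. The second projection is injective on the neighbors of each node, so the girth exceeds $2r$. Now $N_r(v)$ is a tree, and it is recovered from the $r$-view of $v$ by discarding backtracking branches. This gives property 2. The edge counts agree because the degrees do. □

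**Example 1.** *For $K=2$, the construction starts with four disjoint edges and a 4-cycle in one graph, and four paths of length two in the other. A main node can tell the graphs apart from the degree of its neighbor. After one padding, in both graphs, every main node has one neighbor of degree 2 and one of degree 4.*

We also need to compare several neighborhoods at once. The argument is the usual one for Hanf locality [8].

**Lemma 2.** *For $1\le i\le q$ there is a bijection $\bar v\mapsto\bar v'$ of $V^i$ such that $N_{q\ell}(\bar v)$ in $\Gamma_0$ is isomorphic to $N_{q\ell}(\bar v')$ in $\Gamma_1$. These neighborhoods are forests.*

*Proof.* We prove the first statement by induction, with the larger radius $r/3^{i-1}$. The case $i=1$ is Lemma 1. Suppose $N_{3R}(\bar v)\cong N_{3R}(\bar v')$ with $3R\le r$. Use this isomorphism to pair the nodes $w$ within distance $2R$ of $\bar v$ with those within distance $2R$ of $\bar v'$. The pairing preserves the types of both $N_R(w)$ and $N_R(\bar v,w)$. Each type of $N_R(w)$ occurs equally often in the two graphs, so the remaining nodes can also be paired by type. For these nodes, $N_R(\bar v,w)$ is the disjoint union of $N_R(\bar v)$ and $N_R(w)$. This completes the induction.

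Suppose $N_{q\ell}(\bar v)$ has a cycle, and take a shortest one. Distances along this cycle equal distances in $N_{q\ell}(\bar v)$. So at most $4q\ell+1$ of its nodes are within distance $q\ell$ of any one entry of $\bar v$. Its length is then at most $q(4q\ell+1)\le2r$, which contradicts the girth. □

## 4 Planting a Graph in the Cube

Let $\Gamma_b=(V,E)$ be one of the two graphs. A *site* is a vector

$$u=(w,z)\in\mathbb F_2^V\times\mathbb F_2^E\quad\text{such that}\quad w+\partial z=\{v\}\text{ for a single node }v.$$

We call $v$ the *base* of $u$. A site takes its sign from its base, and it is main if its base is. There is exactly one site for each pair $(v,z)$. So the set $U_b$ of sites has size $|V|2^{|E|}$, which does not depend on $b$. Since $K^{O(r^2)}=2^{O(D^2\log 2D)}$, a small enough $c$ ensures

$$|U_b|\le n^\alpha.\tag{2}$$

Choose independently a uniform $y_v\in\mathbb F_2^d$ for each node and a step $\xi_e$ for each edge. They define a random linear map to $X$,

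$$\pi(w,z)=\sum_{v\in w}y_v+\sum_{e\in z}\xi_e\pmod C.$$

A *planted copy* of $\Gamma_b$ is the vector $\sum_{u\in U_b}e_{\pi(u),\mathrm{sign}(u)}\in\mathbb Z^I$. Let $a_b$ be the sum of $M=\lfloor n^{1-3\alpha}/|U_b|\rfloor$ independent planted copies. The total number of planted sites is $P=M|U_b|$, and $n^{1-3\alpha}/2\le P\le n^{1-3\alpha}$.

**Lemma 3.** *Let $Y\in\mathbb R^I$ be a random vector with $\mathbb E\|Y\|_1\le2qn\eta$. Each of the inequalities*

$$\mathrm{cost}(a_0+Y)\le\frac{\theta P}{5D}\qquad\text{and}\qquad\mathrm{cost}(a_1+Y)\ge\frac{\theta P}{4}$$

*holds with probability at least $0.94$.*

*Proof.* Let $a_b'$ be the contribution of the main sites. It has equal totals on the two signs. For large $d$ we have $2qn\eta\le\rho P/2$, so

$$\mathbb E\|a_b+Y-a_b'\|_1\le1.5\rho P.\tag{3}$$

In $\Gamma_0$, let $e=vv'$ be an edge of the matching of main nodes. Adding $(0,\{e\})$ pairs the sites with base $v$ with the sites with base $v'$. The cosets of paired sites differ by the translation $\xi_e$, which has expected weight $\rho d$. Hence $\mathbb E\,\mathrm{cost}(a_0')\le\rho P/2$. By (3) and Markov's inequality, $\mathrm{cost}(a_0+Y)\le40\rho P=\theta P/(5D)$ with probability at least $0.95$.

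In $\Gamma_1$, take main sites $u,u'$ of opposite signs in one copy. Their bases lie in different components. The first coordinate of $u+u'$ has odd weight on each of these two components, so it is nonzero and $\pi(u)+\pi(u')$ is uniform in $X$. The sum of the positions is also uniform for sites in different copies. So the probability that the coset of a given positive main site is within distance $\theta d$ of the coset of some negative main site is at most $Pn^\alpha/|X|\le n^{-\alpha}$.

There are at least $0.49P$ positive main sites. With probability $1-o(1)$, at least $0.4P$ of them must be moved farther than $\theta d$, and then $\mathrm{cost}(a_1')\ge0.4\,\theta P$. By (3), with probability at least $0.95$ the other terms change the cost by at most $30\rho P\le0.15\,\theta P$. □

For sites $u_1,\dots,u_i$ and $S\subseteq[i]$, write $u_S=\sum_{j\in S}u_j$. We use the same notation for other tuples. The next lemma says that the positions of a few sites are nearly uniform, apart from relations forced by a given edge set.

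**Lemma 4.** *Let $u_1,\dots,u_i$ be sites with $i\le q$. Let $F\subseteq E$, and let*

$$\mathcal R=\{S\subseteq[i]:\ u_S=(0,z)\text{ for some }z\subseteq F\}.$$

*Suppose that for each $S\notin\mathcal R$, the vector $u_S=(w,z)$ has $w\ne0$ or $|z\setminus F|\ge\ell$. Condition on $(\xi_e)_{e\in F}$, which fixes $\pi(u_S)$ for $S\in\mathcal R$. Then the law of $(\pi(u_1),\dots,\pi(u_i))$ is within $n^{-3q}$ in norm of the uniform law on*

$$\{p\in X^i:\ p_S=\pi(u_S)\text{ for all }S\in\mathcal R\}.$$

*Proof.* The displayed set is a coset of the group $H=\{p:p_S=0\text{ for all }S\in\mathcal R\}$. A character of $X^i$ is a $d\times i$ matrix with columns $\chi_1,\dots,\chi_i\in C^\perp$. If all its rows lie in the subspace $\mathcal R$, then it is a sum of matrices $\chi\otimes S$ with $\chi\in C^\perp$ and $S\in\mathcal R$, and so it is trivial on $H$.

Hence a character that is nontrivial on $H$ has a row $S\notin\mathcal R$. Expand

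$$\sum_j\chi_j\cdot\pi(u_j)=\sum_{v\in V}\chi^v\cdot y_v+\sum_{e\in E}\chi^e\cdot\xi_e,\qquad \chi^v,\chi^e\in C^\perp.$$

In that row, the bits of $\chi^v$ and $\chi^e$ are the $v$- and $e$-coordinates of $u_S$. Therefore either some $\chi^v$ is nonzero, or $\chi^e$ is nonzero for at least $\ell$ edges outside $F$. By (1), the conditional Fourier coefficient has absolute value at most $n^{-4q}$. Cauchy–Schwarz and Parseval's identity bound the distance from uniform by $|H|^{1/2}n^{-4q}\le n^{-3q}$. □

## 5 Hiding the Planted Graph

The *closure* $\mathrm{cl}(u_1,\dots,u_j)$ is the set of sites of the form $u_S+(0,f)$ with $S\subseteq[j]$ and $|f|<\ell$. The closure of the empty tuple is empty. A tuple is *independent* if each entry lies outside the closure of the earlier entries. An independent tuple of length at most $q$ satisfies the hypothesis of Lemma 4 with $F=\emptyset$ and $\mathcal R=\{\emptyset\}$. Its positions are therefore nearly independent and uniform.

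### 5.1 Matching the Closures

**Lemma 5.** *For $1\le i<q$ there is a bijection $\bar u\mapsto\bar u'$ from $U_0^i$ to $U_1^i$ such that, for each $\bar u$, there is a sign-preserving bijection $\iota:\mathrm{cl}(\bar u)\to\mathrm{cl}(\bar u')$ with the following properties.*

1. *For every $j$, it maps $u_j$ to $u_j'$ and $\mathrm{cl}(u_1,\dots,u_j)$ onto $\mathrm{cl}(u_1',\dots,u_j')$. In particular, $\bar u$ is independent if and only if $\bar u'$ is.*
2. *The laws of $(\pi(u))_{u\in\mathrm{cl}(\bar u)}$ and $(\pi(\iota u))_{u\in\mathrm{cl}(\bar u)}$ differ by at most $2n^{-3q}$ in norm.*

*Proof.* Pair the tuples of bases by Lemma 2, and fix a pair $\bar v,\bar v'$. The number of components of $N_R(\bar v)$ is nonincreasing in $R$ and lies between $1$ and $q-1$. So for some $R\in\{\ell,2\ell,\dots,(q-1)\ell\}$, the forests $N_R(\bar v)$ and $N_{R+\ell}(\bar v)$ have equally many components. Let $F=N_R(\bar v)$, and identify it with $N_R(\bar v')$. The first two steps below apply to both graphs. Write $v_S=\sum_{j\in S}\{v_j\}$.

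*Step 1: If $\partial z=v_S$ and $z\not\subseteq F$, then $|z\setminus F|\ge\ell$.* Otherwise $z\setminus F$ is a nonempty forest, by the girth bound, and all its nodes of odd degree lie in $F$. It therefore contains a path of length less than $\ell$ with both ends in $F$. This path lies in $N_{R+\ell}(\bar v)$. By the choice of $R$, its ends are also connected in $F$. That gives a cycle in the forest $N_{R+\ell}(\bar v)$, which is impossible.

*Step 2: If $u_S+(0,f)$ is a site and $|f|<\ell$, then $f\subseteq F$.* If the base of this site is $v$, then $\partial f=v_S+\{v\}$. Each component of the forest $f$ has at least two leaves, so it contains an entry of $\bar v$. Hence $f\subseteq N_\ell(\bar v)\subseteq F$.

*Step 3: Pairing the tuples.* A tuple of sites with bases $\bar v$ is given by an arbitrary choice of $z_1,\dots,z_i\in\mathbb F_2^E$. Let $\mathcal B$ be the space of those $S$ for which $v_S=\partial f_S$ for some $f_S\subseteq F$. Since $F$ is a forest, $f_S$ is unique and is linear in $S$. The space $\mathcal R$ of Lemma 4 is

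$$\mathcal R=\{S\in\mathcal B:z_S=f_S\}.$$

For a subspace $\mathcal R_0\subseteq\mathcal B$, exactly $2^{|E|(i-\dim\mathcal R_0)}$ tuples have $\mathcal R\supseteq\mathcal R_0$. This number is the same in both graphs. By downward induction on $\mathcal R_0$, so is the number of tuples with $\mathcal R=\mathcal R_0$. We may therefore pair the tuples over $\bar v$ with those over $\bar v'$ so that $\mathcal R$ is preserved.

*Step 4: Comparing paired tuples.* Define linear maps on $\mathbb F_2^i\times\mathbb F_2^{E(F)}$ by

$$T(S,f)=u_S+(0,f),\qquad T'(S,f)=u'_S+(0,f).$$

Both have kernel $\{(S,f_S):S\in\mathcal R\}$. So $\iota:T(S,f)\mapsto T'(S,f)$ is a bijection between their images. The vector $T(S,f)$ is a site exactly when $v_S+\partial f$ is a single node, and that node is its base. This condition is evaluated inside $F$, so $\iota$ preserves sites and signs. Together with Step 2, this proves property 1.

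The positions of the closure are given by

$$\pi(T(S,f))=\sum_{j\in S}\pi(u_j)+\sum_{e\in f}\xi_e.$$

The steps on $F$ have the same law in both graphs. By Step 1, Lemma 4 applies. Given these steps, the positions of $\bar u$ and of $\bar u'$ are each within $n^{-3q}$ of uniform on the same coset. This proves property 2. □

### 5.2 Expanding a Planted Copy

Let $L$ be the identity map of $\mathbb Z^I$ or a linear map from $\mathbb R^I$ to a Euclidean space. For a probability measure $\nu$ on its target, let

$$\tau_\nu(x,\sigma)=\big\|\nu\,(\langle Le_{x,\sigma}\rangle-1)\big\|.$$

This measures how visible one extra point is through noise with law $\nu$. Call $\nu$ *smooth* if, for each sign $\sigma$, the average of $\tau_\nu(x,\sigma)$ over $x\in X$ is at most $n^{-2\alpha}$. By Cauchy–Schwarz, a sufficient condition is

$$\sum_{(x,\sigma)\in I}\tau_\nu(x,\sigma)^2\le n^{1-5\alpha}.\tag{4}$$

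**Lemma 6.** *Let $W_1,\dots,W_q$ have smooth laws $\nu_1,\dots,\nu_q$, and be independent of each other and of $a_b$. Then the laws of $La_b+W_1+\dots+W_q$ for $b=0$ and $b=1$ differ by $O(1/n)$ in norm.*

*Proof.* For a site $u$, put $g_u=\langle Le_{\pi(u),\mathrm{sign}(u)}\rangle$ and $h_u=g_u-1$. The image under $L$ of one planted copy has law

$$\mu_b=\mathbb E\prod_{u\in U_b}g_u=\mathbb E\sum_{Q\subseteq U_b}\ \prod_{u\in Q}h_u.$$

Let $\nu=\nu_1\cdots\nu_q$. Telescoping gives $\|\nu(\mu_0^M-\mu_1^M)\|\le M\|\nu(\mu_0-\mu_1)\|$. Since $M\le n$, it suffices to prove

$$\|\nu(\mu_0-\mu_1)\|=O(n^{-2}).\tag{5}$$

Order the sites uniformly at random, independently of $\pi$. Assign a *basis* to each nonempty set $Q$ as follows. Repeatedly select the first site of $Q$ outside the closure of the sites already selected. Stop when there is no such site, or when $q$ sites have been selected. The basis is an increasing independent tuple.

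Given such a tuple $\bar u=(u_1,\dots,u_i)$, call a site *free* if, for some $j$, it comes after $u_j$ and lies in $\mathrm{cl}(u_1,\dots,u_j)$. When $i=q$, all sites after $u_q$ are free as well. The sets with basis $\bar u$ are exactly the unions of $\{u_1,\dots,u_i\}$ with a set of free sites. Summing over these sets turns each free site back into a factor $1+h_u=g_u$. Thus

$$\mu_b=1+\sum_{i=1}^q\ \sum_{\substack{\bar u\in U_b^i\\ \text{independent}}}\Phi(\bar u),\qquad \Phi(\bar u)=\mathbb E\Big[\mathbf 1_{\bar u\text{ increasing}}\prod_{j=1}^ih_{u_j}\prod_{u\text{ free}}g_u\Big].$$

*Case 1: $i<q$.* The measure inside the expectation has norm at most $2^q$. It is determined by the order, signs and positions of the sites in $\mathrm{cl}(\bar u)$, together with the entries of $\bar u$ and the closures of its prefixes. For tuples paired by Lemma 5, we therefore have

$$\|\Phi(\bar u)-\Phi(\bar u')\|\le2^{q+1}n^{-3q}.$$

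There are at most $qn^q$ pairs. Their total contribution to (5) is $O(n^{-2q})$.

*Case 2: $i=q$.* Use one noise factor for each entry of the tuple. Since $\|g_u\|=1$,

$$\|\nu\,\Phi(\bar u)\|\le\mathbb E\prod_{j=1}^q\tau_{\nu_j}\big(\pi(u_j),\mathrm{sign}(u_j)\big)\le n^{-2\alpha q}+2^qn^{-3q}.$$

The last inequality uses smoothness and Lemma 4 for the independent tuple $\bar u$. By (2), each graph has at most $n^{\alpha q}$ such tuples. Their total contribution is $O(n^{-\alpha q})=O(n^{-2})$. This proves (5). □

## 6 Lower Bounds

### 6.1 Dynamic Streams

An algorithm with little memory forgets most of a random block of updates. The next lemma turns the forgotten part into smooth noise.

**Lemma 7.** *Let $Z$ be uniform on a subset of $\{0,\dots,n-1\}^I$ of density at least $2^{-m}$. Let $Y\in\{0,1\}^I$ be independent of $Z$, with independent coordinates of mean $\eta$. With $L$ the identity, the law $\nu$ of $W=Y-Z$ satisfies*

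$$\sum_{p\in I}\tau_\nu(p)^2\le8(m+3)/\eta.$$

*Proof.* Fix $p\in I$, and let $\lambda_0,\lambda_1$ be the laws of $W$ given $Y_p=0$ and $Y_p=1$. Then $\lambda_1=\lambda_0\langle e_p\rangle$ and $\nu=\lambda_0(1-\eta+\eta\langle e_p\rangle)$. Hence

$$\tau_\nu(p)\le\|\lambda_1-\lambda_0\|=\frac{\|\lambda_1-\nu\|}{1-\eta}\le2\|\lambda_1-\nu\|.$$

By Pinsker's inequality, the mutual information satisfies

$$\mathrm I(Y_p;W)\ge\eta\,\mathrm{KL}(\lambda_1\|\nu)\ge\eta\,\tau_\nu(p)^2/8.$$

The coordinates of $Y$ are independent, $W$ lies in a box of side $n+1$, and $|I|\le2n$. Therefore

$$\sum_p\mathrm I(Y_p;W)\le\mathrm I(Y;W)=\mathrm H(W)-\mathrm H(Z)\le|I|\log(1+1/n)+m\le m+3.\qquad\square$$

**Theorem 8.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $d$ and all $1\le D\le c\sqrt{\log d/\log\log d}$, every one-pass $D$-approximation for EMD on $\{0,1\}^d$ under insertions and deletions uses at least $n^{1-\delta}$ bits, where $n=2^d$. This holds even for streams of length $O_\delta(n^2)$.*

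*Proof.* Suppose an algorithm uses $s<n^{1-\delta}$ bits. Choose a uniform bit $b$ and then $a_b$. Independently choose vectors $Y_1,\dots,Y_q$ distributed as in Lemma 7, and uniform vectors $Z_1,\dots,Z_q\in\{0,\dots,n-1\}^I$. Let $a=a_b+\sum_jY_j$.

The stream has $q+1$ blocks. For $j\le q$, block $j$ inserts $A(Z_j)$ and $B(Z_j)$. The last block moves each multiplicity monotonically from its current value to its value in $(A(a),B(a))$. Each block processes the nodes in a fixed order. No multiplicity becomes negative, and the length is $O(qn^2)$. By linearity, the last block is a function of

$$a-\sum_jZ_j=a_b+\sum_j(Y_j-Z_j).\tag{6}$$

By Lemma 3, comparing the output with a threshold recovers $b$ with probability at least $2/3-0.06>0.6$. Fix the random string of the algorithm so that this remains true.

Condition on the memory states after each of the first $q$ blocks. Each state is a function of the previous state and of one $Z_j$. So the tuples $(Z_1,\dots,Z_q)$ that produce these states form a product set $\Omega_1\times\dots\times\Omega_q$. There are at most $2^{qs}$ sequences of states. With probability at least $1-2^{-7}$, the product set, and hence each $\Omega_j$, has density at least $2^{-qs-7}$. Consider such a sequence.

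Under this conditioning the $Z_j$ are independent and uniform on the sets $\Omega_j$. The variables $b$, $a_b$ and $Y_j$ are unaffected. By Lemma 7, the law of each $Y_j-Z_j$ satisfies (4), because

$$8(qs+10)/\eta=O(n^{1-11\alpha}).$$

By Lemma 6, the laws of (6) for $b=0$ and $b=1$ differ by $O(1/n)$. The output is determined by (6) and the state after block $q$. So the overall probability of recovering $b$ is at most $1/2+2^{-7}+O(1/n)<0.6$, a contradiction. □

### 6.2 Real Sketches

Theorem 8 covers linear sketches stored with bounded precision. The same planted vectors give a bound on the dimension with no assumption on precision.

**Theorem 9.** *Let $\delta,d,D$ be as in Theorem 8. Suppose a random linear map to $\mathbb R^s$, followed by measurable post-processing, gives a $D$-approximation with probability at least $2/3$ for every pair of nonnegative real weight vectors of equal total on $\{0,1\}^d$. Then $s\ge n^{1-\delta}$.*

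*Proof.* Suppose $s<n^{1-\delta}$. Let $Y_1,\dots,Y_q\in\mathbb R^I$ have independent $N(0,\eta^2)$ coordinates. Use the input given by $\mathbf 1+a_b+\sum_jY_j$, where $\mathbf 1$ is the all-ones vector. It is nonnegative with probability $1-o(1)$, and $\mathrm{cost}(\mathbf 1)=0$. By Lemma 3, some fixed choice of the sketch recovers $b$ with probability greater than $0.6$.

As a function on $\mathbb R^I$, this sketch carries the same information as a matrix $L$ with at most $s$ orthonormal rows. The law $\nu$ of $LY_j$ is a spherical Gaussian with variance $\eta^2$ in each coordinate. Pinsker's inequality gives $\tau_\nu(p)\le\|Le_p\|_2/\eta$, so

$$\sum_{p\in I}\tau_\nu(p)^2\le s/\eta^2\le n^{1-7\alpha}.$$

Thus $\nu$ is smooth. The shift $L\mathbf 1$ does not depend on $b$, so Lemma 6 bounds the probability of recovering $b$ by $1/2+O(1/n)$. This is a contradiction. □

### 6.3 Graphs with $t$ Cycles

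**Corollary 10.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $t$. There is a connected unweighted graph of maximum degree three, with $O(t\log t)$ nodes and at most $t$ independent cycles, on which a $D$-approximation with*

$$1\le D\le c\sqrt{\log\log t/\log\log\log t}$$

*requires $t^{1-\delta}$ bits in the model of Theorem 8, and $t^{1-\delta}$ measurements in the model of Theorem 9.*

*Proof.* Let $d$ be the largest integer with $d2^d\le t$, so that $2^d=\Omega(t/\log t)$. The hypercube has fewer than $t$ edges. Replace each of its nodes by a path on $d$ nodes, one for each incident edge. Replace each of its edges by a path of length $d$. The number of independent cycles is unchanged, the maximum degree is three, and there are $O(d^22^d)=O(t\log t)$ nodes.

Represent each node of the cube by the first node of its path. Distances between representatives lie between $d$ and $3d$ times their Hamming distances. A $D$-approximation on the new graph therefore gives a $3D$-approximation on the cube. Apply Theorems 8 and 9 with $\delta/2$. □

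The streaming bound uses deletions and a single pass, and we claim nothing for insertion-only streams or for several passes. The limit on $D$ comes from (2), since the covering graph must fit inside the cube. For factors between roughly $\sqrt{\log\log n}$ and the $O(\log n)$ given by tree embeddings, our results do not determine the worst-case sketch size.

## References

[1] A. Andoni, K. Do Ba, P. Indyk, and D. P. Woodruff. Efficient sketches for earth-mover distance, with applications. In *FOCS*, 2009.

[2] A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In *SODA*, 2008.

[3] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015.

[4] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 22, 2012.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

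[6] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 1963.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.

[8] W. Hanf. Model-theoretic methods in the study of elementary logic. In *The Theory of Models*. North-Holland, 1965.

[9] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

[10] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

[11] S. Khanna, A. Padaki, K. Singal, and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.

[12] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

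[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 63(2), 2016.

[14] A. McGregor and D. Stubbs. Sketching earth-mover distance on graph metrics. In *APPROX-RANDOM*, 2013.

[15] A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
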